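# THE FINITE SAMPLE DISTRIBUTION OF TYLER'S *M*-ESTIMATOR OF SCATTER IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

When the center is known, Tyler's $M$-estimator has the same distribution under all continuous elliptical populations with a given scatter matrix. This distribution is studied for every dimension $m\ge2$ and every sample size $n>m$. Its density is determined at all shape matrices, to within constant factors depending only on $m$ and $n$. It is comparable to a product of explicit powers of the ratios of consecutive eigenvalues, multiplied by an explicit logarithmic factor when $n-m$ is a divisor of $m$ other than one. In all other cases the quotient of the density by the product of powers extends continuously to the boundary, which gives exact asymptotics for the joint tail of the ratios. An exact integral for the density is given for every continuous population. For elliptical populations and $n>2m$, it reduces to a Fourier integral whose dimension does not depend on $n$. For fixed $m$ and every continuous population, the normal limit of the estimator is shown to hold in total variation.

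*AMS 2020 subject classifications.* Primary 62H10, 62H12; secondary 62E15, 62G35.

*Key words and phrases.* Distribution-free, eigenvalues, elliptical distribution, exact density, $M$-estimation, tight frame, total variation.

**1. Introduction and summary.** Let $x_1,\dots,x_n$ be a random sample from an $m$-variate population whose center is known and is taken to be the origin. Throughout, $m\ge2$ and $n>m$, and a population is called continuous if it has a Lebesgue density. The estimator of scatter introduced by Tyler (1987a) is the symmetric positive definite solution $V_n$ of

$$\frac mn\sum_{i=1}^n\frac{x_ix_i'}{x_i'V_n^{-1}x_i}=V_n. \tag{1.1}$$

The solution is determined up to a scalar, and $Z_n$ denotes the one with determinant one.

Tyler proves that the estimator is asymptotically normal for every continuous population (his Theorem 3.2). He also proves that it is distribution-free: for elliptical populations and $n>m(m+1)$, its distribution does not involve the density generator (his Theorem 3.3). The latter theorem does not say what the distribution is, and he leaves that problem open. The present paper strengthens both theorems.

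Later work has mostly concerned existence and large samples. Kent and Tyler (1988) show that $n>m$ observations in general position suffice for existence and uniqueness. Zhang, Cheng and Singer (2016) find the limiting spectrum when $m$ and $n$ grow proportionally. Franks and Moitra (2020) give nonasymptotic error bounds, which Lau and Ramachandran (2025) make optimal: for small $\eta$ and $n\ge Cm/\eta^2$, the relative error in operator norm exceeds $\eta$ with probability at most $\exp(-cn\eta^2)$. These results do not describe the density, or the probability of a badly conditioned estimate, at a given sample size.

The closest earlier work is that of McCullagh (1996). The estimator is the maximum likelihood estimator in the angular central Gaussian model (Tyler (1987b)), which for $m=2$ is equivalent to the Cauchy location-scale model. McCullagh finds the density in that model in closed form for $n=3,4$, and approximately for $n\ge5$. No corresponding result for general $m$ appears to be available.

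To describe the main result, let the population be elliptical. By equivariance its scatter matrix can be taken to be $I$. Let $p_n$ be the density of $Z_n$ with respect to the invariant measure on the positive definite matrices of determinant one. For such a matrix $Z$, with eigenvalues $\lambda_1\le\dots\le\lambda_m$, and for $0<j<m$, put

$$\varepsilon_j=(\lambda_j/\lambda_{j+1})^{1/2},\qquad N_j=\lfloor n(m-j)/m\rfloor+1,\qquad w(Z)=\prod_{j=1}^{m-1}\varepsilon_j^{\,jN_j}.$$

Let $k=n-m$, and call the pair $(m,n)$ *exceptional* if $k\ge2$ and $k$ divides $m$. For exceptional pairs put

$$L(Z)=\prod_{a=1}^{k-1}\Big\{1+\min_{a\le b<k}\log(1/\varepsilon_{bm/k})\Big\},$$

and for all other pairs put $L(Z)=1$. Theorem 4.1 states that

$$c\,w(Z)L(Z)\le p_n(Z)\le C\,w(Z)L(Z)\quad\text{for all } Z, \tag{1.2}$$

where $c$ and $C$ are positive and depend only on $m$ and $n$. For pairs that are not exceptional, Theorem 4.2 adds that $p_n/w$ has a positive limit as any subset of the $\varepsilon_j$ tends to zero and the others converge. The joint behavior of all the eigenvalue ratios follows; see Corollary 4.1. No uniformity in $m$ or $n$ is claimed for these results.

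Section 2 contains a quantitative form of the existence theorem, which is needed for the lower bound in (1.2). Section 3 treats arbitrary continuous populations. Theorem 3.1 expresses the density as an integral over tight frames. Theorem 3.2 reduces this to an integral of dimension $m(m+1)/2-1$, under conditions that include all elliptical populations with $n>2m$. Theorem 3.3 shows that Tyler's normal limit holds in total variation, with no added hypothesis. The main results are proved in Section 4.

**2. Existence and conditioning.** In this section $x=(x_1,\dots,x_n)$ is a fixed sample. The ratio of the largest to the smallest eigenvalue of a positive definite matrix $V$ is written $\kappa(V)$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $F_j$ is the span of $e_1,\dots,e_j$, with $F_0=\{0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 2 and 4 they depend only on $m$ and $n$, unless otherwise stated.

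CONDITION 2.1. No $x_i$ is zero, and for $0<j<m$ every $j$-dimensional subspace contains fewer than $nj/m$ of the $x_i$.

In other words, at least $N_j$ observations lie outside each $j$-dimensional subspace. The condition holds when the sample is in general position, that is, when any $m$ of its members are linearly independent.

Under Condition 2.1, equation (1.1) has a positive definite solution, unique up to a scalar (Kent and Tyler (1988); Dümbgen and Tyler (2005)). Let $T(x)$ be the solution with determinant one. It is unchanged when individual observations are rescaled, and $T(Bx_1,\dots,Bx_n)$ is proportional to $BT(x)B'$ for nonsingular $B$.

For a set $J$ of $m$ indices, let $x_J$ be the matrix with columns $x_i$, $i\in J$. For a nonempty proper subset $A$ of $\{1,\dots,n\}$, define

$$\Delta^+(A)=\max_{|J\cap A|>m|A|/n}|\det x_J|,\qquad \Delta^-(A)=\max_{|J\cap A|<m|A|/n}|\det x_J|,$$

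an empty maximum being zero. Condition 2.1 says that the sample spans $\mathbb R^m$ and that each such $A$ has rank greater than $m|A|/n$. It is therefore equivalent to $\Delta^+(A)>0$ for all $A$, and is an open condition.

The use of the Cauchy–Binet formula in the next proof follows Barthe (1998).

LEMMA 2.1. *Suppose Condition 2.1 holds and, for some $0<b\le1$, $\Delta^+(A)\ge b\Delta^-(A)$ for every nonempty proper $A$. Then $\kappa\{T(x)\}\le C\kappa(\sum x_ix_i')$, where $C$ depends only on $m$, $n$ and $b$.*

PROOF. By (1.1), $T(x)=\sum\alpha_ix_ix_i'$, where $\alpha_ix_i'T(x)^{-1}x_i=m/n$. Let $t=2^nmn/b^2$. It suffices to show that consecutive ordered values of the $\alpha_i$ have ratio less than $t$.

Suppose not. After all the weights are multiplied by a common scalar, there is a nonempty proper $A$ with $\alpha_i\ge t$ on $A$ and $\alpha_i\le1$ off $A$. Let $X$ and $Y$ be the sums of $\alpha_ix_ix_i'$ over $A$ and over its complement, and let $X_0$ and $Y_0$ be the corresponding unweighted sums. The function

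$$\operatorname{tr}\{X(X+Y)^{-1}\}=m-\operatorname{tr}\{Y(X+Y)^{-1}\}$$

increases with $X$ and decreases with $Y$. Hence

$$\frac{m|A|}n=\operatorname{tr}\{X(X+Y)^{-1}\}\ge\operatorname{tr}\{tX_0(tX_0+Y_0)^{-1}\}=t\frac{d}{dt}\log\det(tX_0+Y_0).$$

By the Cauchy–Binet formula, this means that

$$\sum_J\big(|J\cap A|-m|A|/n\big)\,t^{|J\cap A|}(\det x_J)^2\le0 .$$

Put $h=\lfloor m|A|/n\rfloor$. The positive terms total at least $t^{h+1}\Delta^+(A)^2/n$. The negative terms total at most $\binom nm mt^h\Delta^+(A)^2/b^2$ in absolute value, which is smaller. This is a contradiction. □

Near a sample satisfying Condition 2.1, the lemma applies with a fixed $b$, so $T$ stays in a compact set of positive definite matrices. By uniqueness, $T$ is continuous at every such sample.

The next two lemmas supply the samples that determine the order of the density.

LEMMA 2.2. *Let $\ell_1,\dots,\ell_n\in\{1,\dots,m\}$ satisfy $\#\{i:\ell_i>j\}\ge N_j$ for $0<j<m$. Then almost every $x\in F_{\ell_1}\times\dots\times F_{\ell_n}$ satisfies Condition 2.1.*

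PROOF. Assume $\ell_1\le\dots\le\ell_n$. For almost every $x$, no $x_i$ is zero, and $x_i$ lies in the span of a set of its predecessors only if that span is $F_{\ell_i}$.

Let a subsample $A$ have rank $h<m$. If it is linearly independent, then $|A|=h<nh/m$. Otherwise let $x_i$ be its last member that depends on its earlier members, and put $j=\ell_i$. The members up to $x_i$ span $F_j$, and by hypothesis they number fewer than $nj/m$. There are $h-j$ later members. Thus $|A|<nj/m+h-j\le nh/m$. □

For an exceptional pair, write $m=kq$ and $n=k(q+1)$, and divide the coordinates into the blocks $I_a=\{(a-1)q+1,\dots,aq\}$, $1\le a\le k$. Given $\delta_1\ge\dots\ge\delta_{k-1}>0$, let $\mathcal R_a(\delta)$ be the box of vectors $v\in\mathbb R^m$ such that:

(i) $1\le v_r\le2$ for $r\in I_a$;

(ii) $|v_r|\le\delta_{\max(a,b)-1}$ for $r\in I_b$, $b\ne a$;

(iii) $v_{(a-1)q}\ge\delta_{a-1}/2$ if $a>1$, and $v_{aq+1}\ge\delta_a/2$ if $a<k$.

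LEMMA 2.3. *There are $\eta\in(0,1)$ and $C$ such that, if $\delta_1\le\eta$ and $v^{(a)}\in\mathcal R_a(\delta)$ for each $a$, then the sample $x=(e_1,\dots,e_m,v^{(1)},\dots,v^{(k)})$ satisfies Condition 2.1 and $\kappa\{T(x)\}\le C$.*

PROOF. Since $I\le\sum x_ix_i'\le CI$, it suffices to verify the hypotheses of Lemma 2.1 with a constant $b$. Let the $a$th group consist of $v^{(a)}$ and the $e_r$ with $r\in I_a$.

Suppose $A$ is not a union of groups. Form $J$ by omitting one vector from each group, chosen outside $A$ whenever possible. Then $|J\cap A|>q|A|/(q+1)=m|A|/n$. If the entries in (ii) were zero, $x_J$ would be block diagonal with $|\det x_J|\ge1$. Hence $\Delta^+(A)\ge1/2$ when $\eta$ is small, while $\Delta^-(A)\le C$.

Suppose $A$ is a union of groups. Its blocks then contain exactly $h=m|A|/n$ coordinates. Let $a$ be the first index such that exactly one of the groups $a$ and $a+1$ belongs to $A$. By (ii), a vector outside $A$ has entries of size at most $\delta_a$ in these $h$ coordinates. If $|J\cap A|<h$, every term in the expansion of $\det x_J$ contains such an entry. Thus $\Delta^-(A)\le C\delta_a$.

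By (iii), whichever of $v^{(a)}$ and $v^{(a+1)}$ belongs to $A$ has an entry of at least $\delta_a/2$ in a coordinate $r$ with $e_r$ outside $A$. Substituting this vector for $e_r$ in the standard basis shows that $\Delta^+(A)\ge\delta_a/2$. □

**3. Distribution theory: Continuous populations.** Let $\mathcal S$ be the space of symmetric matrices of order $m$ and trace zero, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. By means of an orthonormal basis it is identified with $\mathbb R^d$, where $d=m(m+1)/2-1$. Let $\mathcal P$ be the set of positive definite matrices of determinant one, and let $\mu$ be the volume on $\mathcal P$ for the invariant metric $\operatorname{tr}\{(Z^{-1}dZ)^2\}$.

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^m$, and $\omega$ the area of the sphere. Write $B\cdot u=Bu/|Bu|$, and apply this componentwise to $n$-tuples. When $\det B=1$, the map $u\mapsto B\cdot u$ has Jacobian $|Bu|^{-m}$ on the sphere. For a continuous population, $\theta=x_1/|x_1|$ has a density $f$ with respect to $\sigma$. For $Z\in\mathcal P$, the density of $Z^{-1/2}\cdot\theta$ is then

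$$f_Z(u)=f(Z^{1/2}\cdot u)\,(u'Zu)^{-m/2}.$$

Elliptical populations with scatter matrix $I$ have $f\equiv1$.

For an $n$-tuple $U=(u_1,\dots,u_n)$ of unit vectors, put

$$s(u)=uu'-I/m,\qquad S(U)=\sum_i s(u_i),\qquad H(U)=\frac nm I_d-\sum_i s(u_i)s(u_i)',$$

where in the last expression $s(u_i)$ is regarded as a vector in $\mathbb R^d$. Let $h=\det H$. The tuples with $S(U)=0$ are the unit norm tight frames. The set

$$\mathcal F=\{U:S(U)=0,\ h(U)>0\}$$

is a submanifold of codimension $d$, as is shown below; compare Dykema and Strawn (2006). Give it the measure $d\nu=2^{-d}\omega^{-n}h^{1/2}\,d\mathrm{vol}$.

The first theorem is an explicit case of the general representation of the density of an $M$-estimator; see Skovgaard (1990), Hillier and Armstrong (1999) and Almudevar, Field and Robinson (2000). Cantarella and Schumacher (2023) compute the analogous Jacobian for the conformal barycenter, which covers $m=2$.

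THEOREM 3.1. *For every continuous population and every $n>m$, a density of $Z_n$ with respect to $\mu$ is*

$$p_n(Z)=\int_{\mathcal F}\prod_{i=1}^nf_Z(u_i)\,\nu(dU). \tag{3.1}$$

*The measure $\nu$ is finite, and the marginal of each $u_i$ is a multiple of $\sigma$.*

PROOF. For $A\in\mathcal S$, let $\xi_A$ be the tangent vector at $U$ with components $Au_i-(u_i'Au_i)u_i$. The gradient of $\langle A,S\rangle$ is $2\xi_A$. When $S(U)=0$,

$$|\xi_A|^2=\sum_i\{u_i'A^2u_i-(u_i'Au_i)^2\}=\langle A,H(U)A\rangle .$$

Thus $h\ge0$ on $\{S=0\}$, and along $\mathcal F$ the map $S$ is a submersion with normal Jacobian $2^dh^{1/2}$. If $\xi_A=0$ with $A\ne0$, then every $u_i$ is an eigenvector of a nonscalar matrix. This is impossible for $n>m$ vectors in general position. Hence $\mathcal F$ contains every tight frame in general position.

Define $\Phi(Z,U)=Z^{1/2}\cdot U$ on $\mathcal P\times\mathcal F$. Equation (1.1) for a tuple $\Theta$ reads $S(Z^{-1/2}\cdot\Theta)=0$. So each $\Theta$ in general position has exactly one preimage, whose first component is $T(\Theta)$.

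At $(I,U)$, the derivative of $\Phi$ is the identity on the tangent space of $\mathcal F$, and it sends $A\in\mathcal S$ to the normal vector $\xi_A/2$. Its Jacobian is therefore $2^{-d}h^{1/2}$. For general $Z$, put $B=Z^{1/2}$ and write $(BYB)^{1/2}=BY^{1/2}O(Y)$, where $O(Y)$ is orthogonal and $O(I)=I$. Then

$$\Phi(BYB,U)=B\cdot\Phi(Y,O(Y)U).$$

The maps $Y\mapsto BYB$ and $(Y,U)\mapsto(Y,O(Y)U)$ preserve volume. Hence the Jacobian of $\Phi$ at $(Z,U)$ is $2^{-d}h^{1/2}\prod(u_i'Zu_i)^{-m/2}$.

Since this is positive, the tuples not in general position have a null preimage, and a change of variables gives (3.1). For $f\equiv1$, the integral (3.1) is finite for almost every $Z$, so $\nu$ is finite. The statement on marginals follows from the orthogonal invariance of $\nu$. □

As a check, take $m=2$, $n=3$ and $f\equiv1$. Then $\mathcal F$ consists of eight circles of length $2\pi\sqrt3$, on which $H=\frac34I_2$. Formula (3.1) gives $p_3(Z)=6\sqrt3\,\pi^{-2}/\{4+3(\operatorname{tr}Z)^2\}$, which integrates to one. This is one of the cases solved by McCullagh (1996).

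The dimension of $\mathcal F$ grows with $n$. To remove this dependence, define for an integrable function $b$ on the sphere

$$\hat b(\Xi)=\int e^{\mathrm iu'\Xi u}\,b(u)\,\sigma(du),\qquad\Xi\in\mathcal S .$$

LEMMA 3.1. (i) *If $b$ is infinitely differentiable, then $|\hat b|^r$ is integrable on $\mathcal S$ for every $r>2m$.*

(ii) *If $b$ is bounded, then $\int|\hat b|^{4m+2}\,d\Xi\le C(\int b^2\,d\sigma)^{2m+1}$, where $C$ depends only on $m$.*

PROOF. Rotate so that $\Xi$ is diagonal, with entries $\xi_1,\dots,\xi_m$. The derivatives of $b$ are bounded uniformly in the rotation. Take a smooth partition of unity subordinate to the hemispheres $\{\pm u_j>0\}$. In the coordinates $(u_l)_{l\ne j}$ on such a hemisphere, the phase is $\xi_j+\sum_{l\ne j}(\xi_l-\xi_j)u_l^2$.

The Fourier transform of $t\mapsto e^{\mathrm iat^2}$ has modulus $C|a|^{-1/2}$. Parseval's identity in the variables with $|\xi_l-\xi_j|>1$ therefore gives

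$$|\hat b(\Xi)|\le C\sum_j\prod_{l\ne j}(1+|\xi_l-\xi_j|)^{-1/2}.$$

The eigenvalue density of Lebesgue measure on $\mathcal S$ is proportional to $\prod_{l<l'}|\xi_l-\xi_{l'}|$. For each $j$ this is at most $\prod_{l\ne j}(1+|\xi_l-\xi_j|)^{m-1}$. Taking the differences $\xi_l-\xi_j$ as coordinates, the integral is seen to converge when $r/2-(m-1)>1$. This proves (i).

By (i), under $\sigma^{2m+1}$ the sum $S$ of $2m+1$ terms $s(u_i)$ has a bounded density $q_0$. The image of the measure $\prod b(u_i)\,d\sigma^{2m+1}$ under $S$ has density $q_0E\{\prod b(u_i)\mid S\}$. By Jensen's inequality, the integral of its square is at most $(\sup q_0)(\int b^2d\sigma)^{2m+1}$. Plancherel's theorem gives (ii). □

Let $\varphi_Z=\hat f_Z$, and let $\nabla^2\varphi_Z$ be its Hessian matrix, of order $d$. Let $\operatorname{tr}_r$ denote the sum of the principal minors of order $r$, with $\operatorname{tr}_0=1$.

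THEOREM 3.2. *Suppose either that $f$ is infinitely differentiable and $n>2m$, or that $f$ is bounded and $n\ge4m+2$. Then for every $Z\in\mathcal P$,*

$$p_n(Z)=\frac1{(2\pi)^d}\sum_{r=0}^{\min(n,d)}\Big(\frac nm\Big)^{d-r}\frac{n!}{(n-r)!}\int_{\mathcal S}\varphi_Z^{\,n-r}\operatorname{tr}_r(\nabla^2\varphi_Z)\,d\Xi, \tag{3.2}$$

*and the integrals converge absolutely.*

PROOF. It is to be shown that

$$\int_{\mathcal F}\prod_ib_i(u_i)\,d\nu=\frac1{(2\pi)^d}\int_{\mathcal S}\Big\{\int h\,e^{\mathrm i\langle\Xi,S\rangle}\prod_ib_i(u_i)\,d\sigma^n\Big\}\,d\Xi \tag{3.3}$$

in each of two cases:

(a) the $b_i$ are infinitely differentiable and $n>2m$;

(b) the $b_i$ are nonnegative and integrable, and at least $4m+2$ of them are bounded.

Granting this, take every $b_i=f_Z$. The Cauchy–Binet formula gives

$$h(U)=\sum_{J\subset\{1,\dots,n\},\ |J|\le d}(-1)^{|J|}(n/m)^{d-|J|}\,\mathrm{Gram}\{s(u_i):i\in J\}, \tag{3.4}$$

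where Gram denotes the Gram determinant. A Gram determinant of $r$ vectors is the sum of the squares of their minors of order $r$. On expanding the minors, its integral against the $r$-fold product of a complex measure $\tau$ is found to be $r!\operatorname{tr}_r(\int ss'\,d\tau)$. (The same device underlies the mixed characteristic polynomials of Marcus, Spielman and Srivastava (2015).)

For $d\tau=e^{\mathrm i\langle\Xi,s\rangle}f_Z\,d\sigma$, one has $\int ss'\,d\tau=-\nabla^2\varphi_Z$, and (3.2) follows. Each integrand in (3.2) is a sum of products of $n$ transforms of the kind treated in Lemma 3.1. Hölder's inequality then gives absolute convergence. □

PROOF OF STATEMENT (3.3). Since $h$ is a polynomial, the inner integral is a finite linear combination of products $\prod_i\widehat{P_ib_i}$, where the $P_i$ are monomials. By Lemma 3.1 it is integrable in both cases.

In case (a), Fourier inversion shows that the right-hand side of (3.3) equals

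$$\lim_{\rho\to0}\frac1{v_\rho}\int_{|S|<\rho}h\prod_ib_i(u_i)\,d\sigma^n,$$

where $v_\rho$ is the volume of a ball of radius $\rho$ in $\mathcal S$. For $\eta>0$, write $h=(h-\eta)_++\min(h,\eta)$.

The set $\{S=0,\ h\ge\eta\}$ is compact, and $S$ is a submersion near it. By the coarea formula, the first part contributes $\int_{\mathcal F}(1-\eta/h)_+\prod b_i\,d\nu$ in the limit. The second part has modulus at most $\eta$ near $\{S=0\}$, and $S$ has a bounded density under $\sigma^n$, so it contributes $O(\eta)$. Letting $\eta\to0$ proves case (a).

In case (b), Lemma 3.1(ii) shows that the right-hand side is continuous with respect to the $L^2$ norms of $4m+2$ bounded factors and the $L^1$ norms of the others. If all the $b_i$ are bounded, approximate them boundedly and $\sigma$-almost everywhere by smooth functions. The left-hand side then converges as well, because the marginals of $\nu$ are multiples of $\sigma$. Truncation and monotone convergence give the general case. □

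For a continuous population, the population version of (1.1) has a solution (Tyler (1987a), Section 3). After a linear transformation this solution is $I$, so that $Es(\theta)=0$. Put

$$\Gamma=E\{s(\theta)s(\theta)'\},\qquad K=m^{-1}I_d-\Gamma .$$

Both matrices are positive definite, since $\langle A,\Gamma A\rangle=E(\theta'A\theta)^2$ and $\langle A,KA\rangle=E|A\theta-(\theta'A\theta)\theta|^2$. The proof of the next theorem adapts the truncation used by Prokhorov (1952) for sums.

THEOREM 3.3. *For fixed $m$ and any continuous population standardized as above, the distribution of $A_n=n^{1/2}(mZ_n/\operatorname{tr}Z_n-I)$ converges in total variation to the normal distribution on $\mathcal S$ with mean zero and covariance matrix $K^{-1}\Gamma K^{-1}$.*

PROOF. Fix $A\in\mathcal S$, and let $Z\in\mathcal P$ be proportional to $I+n^{-1/2}A$. The density of $A_n$ at $A$ is $\{1+o(1)\}n^{-d/2}p_n(Z)$. It suffices to show that its lower limit is at least the normal density at $A$. The positive part of the normal density minus that of $A_n$ then tends to zero in $L^1$, by dominated convergence.

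Write $f_Z=b+b_*$ with $b=\min(f_Z,1)$. Since $f_Z\to f$ in $L^1(\sigma)$, the function $b$ tends in $L^1$ to $b_0=\min(f,1)$, which has positive integral. Let $M=4m+2$. Expand $\prod\{b(u_i)+b_*(u_i)\}$ and discard the terms with fewer than $M+d$ factors $b$. The discarded mass is a binomial tail probability, and is exponentially small in $n$.

Let $\psi_n(\Xi)$ be $n^{-d}$ times the inner integral of (3.3) for the full product, and let $\psi_n^*(\Xi)$ be the same for the retained terms. Because $|h|\le Cn^d$, $\sup|\psi_n-\psi_n^*|$ is exponentially small. By (3.1) and case (b) of (3.3),

$$n^{-d/2}p_n(Z)\ge(2\pi)^{-d}n^{d/2}\int\psi_n^*(\Xi)\,d\Xi. \tag{3.5}$$

Differentiating $Es(Z^{-1/2}\cdot\theta)$ at $Z=I$ shows that, under $f_Z$, the bounded vector $s$ has mean $-n^{-1/2}KA+O(n^{-1})$. Its covariance matrix tends to $\Gamma$. Hence there is $\rho>0$ such that $|\varphi_Z(\Xi)|\le e^{-c|\Xi|^2}$ for $|\Xi|\le\rho$ and large $n$. Moreover, the calculation leading to (3.2) gives

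$$\psi_n(n^{-1/2}\Xi)\to\det(K)\exp\{-\mathrm i\langle\Xi,KA\rangle-\langle\Xi,\Gamma\Xi\rangle/2\},$$

since $\sum_rm^{r-d}\operatorname{tr}_r(-\Gamma)=\det K$. By dominated convergence, the part of (3.5) with $|\Xi|\le\rho$ tends to the required normal density.

It remains to treat $|\Xi|>\rho$. The function $\hat b_0^{\,2m+1}$ is the Fourier transform of an absolutely continuous positive measure, so $\sup_{|\Xi|>\rho}|\hat b_0|<\int b_0\,d\sigma$. Consequently $|\hat b|+|\hat b_*|\le1-c$ on $\{|\Xi|>\rho\}$ for large $n$.

By (3.4), $n^{-d}h$ is a sum of functions of at most $d$ of the $u_i$, and their supremum norms have a bounded sum. In each retained term, at least $M$ of the other variables carry the factor $b$. Summing over the possibilities gives

$$|\psi_n^*(\Xi)|\le Cn^M(1-c)^{n-M-d}\,|\hat b(\Xi)|^M,\qquad|\Xi|>\rho .$$

By Lemma 3.1(ii), this part of (3.5) tends to zero. □

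**4. Distribution theory: Elliptical populations.** In this section the population is continuous and elliptical with scatter matrix $I$. By Theorem 3.1,

$$p_n(Z)=\int_{\mathcal F}\prod_i(u_i'Zu_i)^{-m/2}\,\nu(dU).$$

This function is positive and continuous, and depends only on the eigenvalues of $Z$. Comparison of the integrands shows that

$$R^{-nm/2}\le p_n(Z^{1/2}YZ^{1/2})/p_n(Z)\le R^{nm/2}\quad\text{if } Y\in\mathcal P,\ \kappa(Y)\le R. \tag{4.1}$$

THEOREM 4.1. *For all $n>m\ge2$ there are positive constants $c$ and $C$, depending only on $m$ and $n$, such that*

$$c\,w(Z)L(Z)\le p_n(Z)\le C\,w(Z)L(Z)\quad\text{for every } Z\in\mathcal P.$$

PROOF. Take $Z=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $D=Z^{-1/2}=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$. Then $\gamma_1\ge\dots\ge\gamma_m$ and $\varepsilon_j=\gamma_{j+1}/\gamma_j$. Let $z_1,\dots,z_n$ be independent standard normal vectors, and put

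$$x_i=Dz_i,\qquad y_i=x_i/|x_i|,\qquad Y=T(x)=DT(z)D .$$

The matrix $Y$ has density $p_n(Z^{1/2}YZ^{1/2})$. By (4.1), for each fixed $R>1$ the ratio of $P\{\kappa(Y)\le R\}$ to $p_n(Z)$ lies between two positive constants. It therefore suffices to show that

$$P\{\kappa(Y)\le2\}\le C\,w(Z)L(Z) \tag{4.2}$$

and that, for some $R$ depending only on $m$ and $n$,

$$P\{\kappa(Y)\le R\}\ge c\,w(Z)L(Z). \tag{4.3}$$

Both proofs use the numbers $\Pi_j=\prod_{r\le j}(\gamma_{j+1}/\gamma_r)$, with $\Pi_0=1$. For $j_1,\dots,j_n\in\{0,\dots,m-1\}$ they satisfy

$$\prod_{i=1}^n\Pi_{j_i}=\prod_{j=1}^{m-1}\varepsilon_j^{\,j\,\#\{i:\,j_i\ge j\}}. \tag{4.4}$$

A second subscript on a vector denotes a coordinate.

PROOF OF STATEMENT (4.2). The event is divided according to how close the observations lie to the subspaces $F_j$.

Suppose $\kappa(Y)\le2$. Write $Y^{-1}=G'G$ with $G$ upper triangular, and put $u_i=G\cdot y_i$. Then $\sum u_iu_i'=(n/m)I$. Let $\rho_j(v)$ be the distance from $v$ to $F_j$. Since $G$ preserves $F_j$ and has singular values in $[2^{-1/2},2^{1/2}]$,

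$$\rho_j(y_i)\ge\rho_j(u_i)/2,\qquad\sum_i\rho_j(u_i)^2=n(m-j)/m .$$

Put $c_0=(2nm)^{-1/2}$ and $A_j=\{i:\rho_j(u_i)\ge c_0\}$ for $0<j<m$. These sets decrease with $j$. Also $|A_j|+1/(2m)\ge n(m-j)/m$, and hence $|A_j|\ge n(m-j)/m$. Call $j$ *critical* if equality holds in this last inequality. If $j$ is not critical, then $|A_j|\ge N_j$; in that case put $\delta_j=1$ and $A_j^+=A_j$.

If $j$ is critical, let $\rho_j^*=\max_{i\notin A_j}\rho_j(u_i)$. Then

$$\sum_{i\in A_j}\sum_{r\le j}u_{ir}^2=\sum_{i\in A_j}\{1-\rho_j(u_i)^2\}=\sum_{i\notin A_j}\rho_j(u_i)^2\le n\rho_j^{*2}. \tag{4.5}$$

Let $\delta_j$ be the least of the numbers $1,\frac12,\frac14,\dots$ that is at least $\max(\rho_j^*,\varepsilon_j)$. There are two possibilities.

(a) If $\rho_j^*\ge\varepsilon_j$, let $A_j^+$ consist of $A_j$ and one index $i\notin A_j$ attaining $\rho_j^*$. Then $|A_j^+|=N_j$, and the added index has $\rho_j(y_i)\ge\delta_j/4$.

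(b) If $\rho_j^*<\varepsilon_j$, let $A_j^+=A_j$. Then $|A_j^+|=N_j-1$ and $\delta_j<2\varepsilon_j$.

Call the list of all the $A_j$, $A_j^+$ and $\delta_j$ the *pattern* of the sample. Fix a pattern that can occur, and define

$$\ell_i=1+\#\{j:i\in A_j\},\qquad t_{rl}=\min\{\delta_j:r\le j<l\},\qquad Q_l=\prod_{r<l}t_{rl},$$

with $t_{rl}=1$ for $l\le r$. By (4.5), $|u_{ir}|\le n^{1/2}t_{r\ell_i}$.

Let $j_i$ be the largest $j$ with $i\in A_j^+$, or zero if there is none. Thus $j_i\ge\ell_i-1$. Put $\alpha_i=\delta_{j_i}/4$ if $i$ is the index added to $A_{j_i}$ under (a), and $\alpha_i=c_0/2$ otherwise. For an upper triangular matrix $W$ with unit diagonal, consider the independent events

$$E_i(W)=\big\{\rho_{j_i}(y_i)\ge\alpha_i,\ \ |(Wy_i)_r|\le C_1t_{r\ell_i}\text{ for all } r\big\}.$$

Let $W_0$ be obtained by dividing each row of $G$ by its diagonal entry. When the pattern occurs, $|(W_0y_i)_r|\le Ct_{r\ell_i}$. Note that $t_{rl}t_{l\ell}\le t_{r\ell}$ for $r<l$ and every $\ell$. So, for a suitable constant $C_1$, all the events $E_i(BW_0)$ occur for every unit upper triangular $B$ with $|B_{rl}|\le t_{rl}$.

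The map $B\mapsto BW_0$ preserves Lebesgue measure on the entries above the diagonal. The matrices $BW_0$ therefore fill a set of measure at least $\prod_lQ_l$, which lies in a fixed bounded set. Fubini's theorem gives

$$P(\text{pattern})\le C\prod_lQ_l^{-1}\,\sup_W\prod_iP\{E_i(W)\}. \tag{4.6}$$

To bound $P\{E_i(W)\}$, write $j=j_i$ and $\zeta=(z_{i,j+1},\dots,z_{im})$. On this event $|x_i|\le\gamma_{j+1}|\zeta|/\alpha_i$, and so $|(Wx_i)_r|\le C_1t_{r\ell_i}\gamma_{j+1}|\zeta|/\alpha_i$. Given $\zeta$, the first $j$ coordinates of $Wx_i$ have a joint density bounded by $(\gamma_1\cdots\gamma_j)^{-1}$. Since $E|\zeta|^j<\infty$,

$$P\{E_i(W)\}\le C\,\Pi_{j_i}\alpha_i^{-j_i}Q_{\ell_i}.$$

Now $\#\{i:j_i\ge j\}\ge|A_j^+|$. It follows from (4.4), (a) and (b) that

$$\prod_i\Pi_{j_i}\alpha_i^{-j_i}\le Cw(Z)\prod_j\delta_j^{-j}.$$

Next, let $j<j'$ be consecutive critical indices, counting $0$ and $m$ as critical. Then $Q_l$ is constant for $j<l\le j'$, and exactly $n(j'-j)/m$ of the $\ell_i$ lie in this range. Hence $\prod_iQ_{\ell_i}=\prod_lQ_l^{n/m}$, and (4.6) becomes

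$$P(\text{pattern})\le Cw(Z)\prod_j\delta_j^{-j}\prod_{r<l}t_{rl}^{k/m}.$$

Let $g=\gcd(m,n)$ and $q=m/g$. Only multiples of $q$ can be critical. For $0<a<g$ write $\delta_{aq}=2^{-h_a}$, where $h_a$ is an integer with $0\le h_a\le\log_2(1/\varepsilon_{aq})$. Grouping the coordinates into blocks of length $q$ turns the last bound into

$$P(\text{pattern})\le Cw(Z)\prod_{1\le a\le b<g}2^{-q\{(k/g)\max(h_a,\dots,h_b)-h_b\}}. \tag{4.7}$$

Each factor is at most one, since $k/g$ is a positive integer. The number of choices for the sets in a pattern is bounded, so it remains to sum over the $h_a$.

If $g=1$, the product is empty. If $k/g\ge2$, the factors with $a=b$ give

$$P(\text{pattern})\le Cw(Z)\prod_j\delta_j, \tag{4.8}$$

and the sum is at most $Cw(Z)$.

The remaining case, $k=g\ge2$, is the exceptional one. Put $h_b^*=\max(h_1,\dots,h_b)$, $r_b=h_b^*-h_b$ and $r=\sum r_b$. The factors with $a=1$ bound the product in (4.7) by $2^{-r}$. Given the $r_b$, the $h_a$ are determined by the $h_a^*$, and

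$$0\le h_a^*\le h_b^*\le\log_2(1/\varepsilon_{bq})+r\quad\text{for all } b\ge a .$$

There are thus at most $C(1+r)^{k-1}L(Z)$ choices. Summing over the nonnegative integers $r_b$ proves (4.2). □

PROOF OF STATEMENT (4.3). Suppose first that the pair is not exceptional. Choose $\ell_1,\dots,\ell_n$ with $\#\{i:\ell_i>j\}=N_j$ for $0<j<m$. By Lemma 2.2, there is a fixed sample $v_i\in F_{\ell_i}$ that satisfies Condition 2.1 and has $v_{i\ell_i}=1$. By the continuity of $T$, there are $\eta>0$ and $R$ such that $\kappa(Y)\le R$ whenever each $x_i/x_{i\ell_i}$ is within $\eta$ of $v_i$ in every coordinate.

With $\ell=\ell_i$, this requirement on $x_i$ is met if

$$1\le z_{i\ell}\le2,\qquad|z_{ir}|\le\eta\ \ (r>\ell),\qquad z_{ir}\in\frac{\gamma_\ell z_{i\ell}}{\gamma_r}[v_{ir}-\eta,v_{ir}+\eta]\ \ (r<\ell).$$

These conditions define a uniformly bounded set of volume at least $c\Pi_{\ell-1}$. By (4.4), they hold for all $i$ with probability at least $cw(Z)$.

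Now let the pair be exceptional, and take $q=m/k$ and $\eta$ as in Lemma 2.3. Multiplying every $\varepsilon_j$ by $\eta$ changes both sides of (4.3) by bounded factors, in view of (4.1). So assume that every $\varepsilon_j\le\eta$. Consider the sequences

$$\delta_a=\eta8^{-h_a},\qquad0\le h_1\le\dots\le h_{k-1},\qquad\delta_a\ge\varepsilon_{aq}, \tag{4.9}$$

with integer $h_a$. Any integer sequence with $0\le h_a\le\min_{b\ge a}\log_8(\eta/\varepsilon_{bq})$ satisfies (4.9) after sorting, because these upper bounds increase with $a$. There are therefore at least $cL(Z)$ sequences (4.9). For each of them an event of probability at least $cw(Z)$ is now constructed.

For the first $m$ observations, require

$$1\le z_{ll}\le2,\qquad|z_{lr}|\le(2m)^{-1}\min(1,\gamma_l/\gamma_r)\quad(r\ne l).$$

This has probability at least $c\prod_{l=1}^m\Pi_{l-1}$. Let $B$ have columns $x_l/x_{ll}$, $1\le l\le m$. Both $B$ and $D^{-1}BD$ are then within $1/2$ of $I$ in operator norm. Write

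$$B^{-1}x_{m+a}=D\tilde z_a,\qquad\tilde z_a=(D^{-1}BD)^{-1}z_{m+a},\qquad1\le a\le k.$$

Given the first $m$ observations, the $\tilde z_a$ are independent, with densities at least $c$ on $[-2,2]^m$.

Put $s_a=\gamma_{aq+1}/\delta_a$ for $a<k$, and $s_k=\gamma_m$. Require that $D\tilde z_a/s_a\in\mathcal R_a(\delta)$ for every $a$. The coordinates of $\tilde z_a$ are then restricted as follows.

- For $r\le aq$, one has $s_a\le\gamma_{aq}\le\gamma_r$. So $\tilde z_{ar}$ is confined to a subinterval of $[-2,2]$. Its length is $s_a/\gamma_r$ if $r\in I_a$, and at least $\delta_{a-1}s_a/(2\gamma_r)$ if $r$ is in an earlier block.
- For $r=aq+1$, the restriction is $1/2\le\tilde z_{ar}\le1$.
- For any later $r$, say $r\in I_b$, it suffices that $|\tilde z_{ar}|\le1$, because $\gamma_r\le s_a\delta_{b-1}$. This is immediate for $b=a+1$. For $b>a+1$ it follows from $\gamma_r\le\varepsilon_{(b-1)q}\gamma_{(b-1)q}\le\delta_{b-1}\gamma_{aq+1}$.

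With $\delta_0=1$, the conditional probability of the requirement on $\tilde z_a$ is thus at least

$$c\,\Pi_{aq}\,\delta_a^{-aq}\,\delta_{a-1}^{(a-1)q}\quad(a<k),\qquad c\,\Pi_{m-1}\,\delta_{k-1}^{(k-1)q}\quad(a=k).$$

The powers of the $\delta_a$ cancel in the product. Among all $n$ factors $\Pi$, the number with subscript at least $j$ is

$$(m-j)+(k-\lceil j/q\rceil)+1=N_j .$$

By (4.4), the whole event has probability at least $cw(Z)$. On this event, Lemma 2.3 and equivariance bound $\kappa(Y)$ by a constant $R$.

Finally, for $a<k$, the ratio of coordinates $aq+1$ and $aq$ of $B^{-1}x_{m+a}$ lies in $[\delta_a/4,\delta_a]$. Different sequences (4.9) therefore give disjoint events. Adding their probabilities proves (4.3) and completes the proof of Theorem 4.1. □

When there is no logarithmic factor, the bounds can be sharpened to limits.

THEOREM 4.2. *If $(m,n)$ is not exceptional, then $p_n/w$, regarded as a function of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{m-1})$, extends to a positive continuous function on $[0,1]^{m-1}$.*

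PROOF. By Theorem 4.1, it suffices to show that $p_n/w$ converges along every sequence on which $\varepsilon$ converges. Fix such a sequence, and let $\mathcal J$ be the set of $j$ with $\varepsilon_j\to0$. The notation of the preceding proof is retained. Let $\Lambda$ be the distribution of $(y_1,\dots,y_n)$ divided by $w(Z)$. Let $\mathcal O$ be the open set of tuples of unit vectors that have at least $N_j$ members outside $F_j$ for every $j\in\mathcal J$.

It is first shown that $\Lambda$ converges vaguely on $\mathcal O$. For $j\in\mathcal J\cup\{0\}$, let $j^+$ be the next element of $\mathcal J\cup\{m\}$. For $r>j$, the limit $\gamma_r^*$ of $\gamma_r/\gamma_{j+1}$ is positive if $r\le j^+$ and zero otherwise. Let $\phi$ be a continuous function on the sphere that vanishes near $F_j$, extended to be constant on rays. The substitution $\zeta_r=\gamma_rz_{1r}/\gamma_{j+1}$, $r\le j$, gives

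$$\Pi_j^{-1}E\phi(y_1)\to(2\pi)^{-j/2}\int_{\mathbb R^j}E\phi(\zeta,\gamma_{j+1}^*z_{1,j+1},\dots,\gamma_m^*z_{1m})\,d\zeta .$$

Dominated convergence applies because the integrands vanish unless $|\zeta|$ is at most a constant, depending on $\phi$, times $|(z_{1,j+1},\dots,z_{1m})|$. The limit defines a locally finite measure $\Lambda_j$ off $F_j$. It is the radial projection of an absolutely continuous measure on $F_{j^+}$.

Given $v\in\mathcal O$, let $j_i$ be the largest $j\in\mathcal J\cup\{0\}$ with $v_i\notin F_j$. Then $\#\{i:j_i\ge j\}\ge N_j$ for $j\in\mathcal J$. By (4.4), $\prod\Pi_{j_i}/w(Z)$ has a finite limit. Near $v$, therefore, $\Lambda$ converges vaguely to a multiple of the product of the $\Lambda_{j_i}$.

Since $N_j$ decreases with $j$, the numbers $\ell_i=j_i^+$ satisfy the hypothesis of Lemma 2.2. Thus $\Lambda$ has a vague limit on $\mathcal O$, and $T$ is defined and continuous near almost every point for this limit.

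Next, the mass outside compact subsets of $\mathcal O$ is bounded. For $0<\eta<c_0$, let $\mathcal K_\eta$ be the set of tuples that have, for each $j\in\mathcal J$, at least $N_j$ members with $\rho_j\ge\eta/2$. This is a compact subset of $\mathcal O$. If $\kappa(Y)\le2$ and $y\notin\mathcal K_\eta$, then some $j\in\mathcal J$ is critical with $\rho_j^*<\eta$. Far enough along the sequence, this forces $\delta_j<2\eta$. If $g=1$ there is no such critical index, and otherwise (4.8) applies. In either case,

$$\limsup\Lambda\{\kappa(T)\le2,\ y\notin\mathcal K_\eta\}\le C\eta. \tag{4.10}$$

Let $1<R\le2$, and let $\psi$ be a continuous probability density on $\mathcal P$ supported in $\{\kappa\le R\}$. Let $\chi$ be continuous with compact support in $\mathcal O$, with $0\le\chi\le1$ and $\chi=1$ on $\mathcal K_\eta$. By the vague convergence, $\int\chi\,\psi(T)\,d\Lambda$ converges. Since $\eta$ is arbitrary, (4.10) shows that $\int\psi(T)\,d\Lambda$ converges.

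By (4.1), this integral is within a factor $R^{nm/2}$ of $p_n(Z)/w(Z)$. Letting $R$ decrease to one completes the proof. □

The distribution of the eigenvalues now follows. Put

$$\beta_j=j\{N_j-(m-j)\}=j\Big\{\Big\lfloor\frac{(n-m)(m-j)}m\Big\rfloor+1\Big\}.$$

COROLLARY 4.1. *Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $Z_n$. For all $n>m\ge2$, the joint Lebesgue density of $\varepsilon_1,\dots,\varepsilon_{m-1}$ has the form*

$$\chi(\varepsilon)\,L\,\prod_{j=1}^{m-1}\varepsilon_j^{\,\beta_j-1}\prod_{i<l}(1-\lambda_i/\lambda_l), \tag{4.11}$$

*where $\chi$ lies between two positive constants. In particular, $E\prod_j(\lambda_{j+1}/\lambda_j)^{a_j}$ is finite if and only if $2a_j<\beta_j$ for every $j$.*

*If $(m,n)$ is not exceptional, then $\chi$ extends continuously to $[0,1]^{m-1}$. In that case, for each nonempty $\mathcal J\subset\{1,\dots,m-1\}$ there is $c_{\mathcal J}\in(0,\infty)$ such that*

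$$P\{\lambda_{j+1}/\lambda_j>t_j\text{ for all } j\in\mathcal J\}\sim c_{\mathcal J}\prod_{j\in\mathcal J}t_j^{-\beta_j/2}\qquad\text{as }\min_{j\in\mathcal J}t_j\to\infty .$$

PROOF. By the usual eigenvalue Jacobian (Muirhead (1982), Chapter 3), the image of $\mu$ under $Z\mapsto\varepsilon$ is proportional to

$$\prod_{i<l}\frac{\lambda_l-\lambda_i}{(\lambda_i\lambda_l)^{1/2}}\prod_j\frac{d\varepsilon_j}{\varepsilon_j}=\prod_{i<l}(1-\lambda_i/\lambda_l)\prod_j\varepsilon_j^{-j(m-j)-1}\,d\varepsilon_j .$$

Theorems 4.1 and 4.2 now give (4.11) and the statements about $\chi$.

The last product in (4.11) is at most one, and is bounded below on $[0,\frac12]^{m-1}$. The factor $L$ is at least one and grows at most as a power of $1+\sum\log(1/\varepsilon_j)$. These facts give the moment criterion. For the last assertion, substitute $\varepsilon_j=t_j^{-1/2}\zeta_j$ for $j\in\mathcal J$ and apply dominated convergence. □

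REMARK 4.1. The smallest of the $\beta_j$ is $\beta_1=n-m+2-\lceil n/m\rceil$. Indeed, each $\beta_j$ is an integer greater than $kj(m-j)/m\ge k(m-1)/m$, and $\beta_1$ is the least integer greater than $k(m-1)/m$. Thus $E\kappa(Z_n)^a$ is finite exactly when $2a<\beta_1$.

For a Wishart matrix with $n$ degrees of freedom, the exponents corresponding to the $\beta_j$ are $j(n-m+j)$. In the tail of the condition number, therefore, Tyler's estimator loses exactly $\lceil n/m\rceil-1$ degrees of freedom relative to the sample covariance matrix of normal data.

REMARK 4.2. Ellipticity is not essential to Theorem 4.1. By (3.1), the density of $Z_n$ for a general continuous population lies between $(\inf f)^n$ and $(\sup f)^n$ times the density for $f\equiv1$. Hence (1.2) and the moment criterion hold whenever $f$ is bounded away from zero and infinity, with constants that also depend on these two bounds.
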